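# Approximation and estimation of additive functions by maxima of minima of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation of a smooth additive function of $d$ variables by a maximum of minima of linear functions is considered. The standard construction uses of order $\epsilon^{-d/2}$ linear functions for uniform accuracy $\epsilon$. It is shown that for strongly concave components the optimal number is $\epsilon^{-(1+o(1))\sqrt{2d}}$, where $o(1)$ refers to $d\to\infty$, whereas for strongly convex components $\epsilon^{-d/2}$ cannot be improved by any power of $\epsilon$. The exponent is determined asymptotically for every number of nonconcave components, and it passes through three regimes. The lower bound holds for every smooth function and depends only on the signature of a nonsingular Hessian. As a consequence, the least squares max-min regression estimate converges in concave additive models at a rate in which $d$ is replaced by about $\sqrt{8d}$.

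*Key words and phrases:* Additive model, dimension reduction, entropy, nonparametric regression, piecewise linear approximation, rate of convergence.

*MSC 2020 subject classifications:* Primary 41A25, 62G08; secondary 52A27

## 1 Introduction

**1.1 Scope of this paper.** Bagirov, Clausen and Kohler (2009) estimate a regression function by a maximum of minima of linear functions. They name two structural assumptions which can remove the curse of dimensionality, additivity and the single index model, and they show that their estimate profits from the second. This paper asks whether it profits from the first.

At first sight it should not. A max-min expression cannot add two nonlinear functions without multiplying out their pieces, and a sum of $d$ univariate splines with $K$ pieces each has $K^d$ pieces. We show that additivity nevertheless helps, and we determine by how much. The answer is of order $\sqrt d$ in the best case, and it changes completely when the function is replaced by its negative.

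**1.2 Regression estimation.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, where $X$ takes values in $\mathcal C=[-1,1]^d$ and has distribution $\mu$. The regression function is $m(x)=\mathbf E\{Y|X=x\}$, and an estimate $m_n$ is judged by $\int|m_n-m|^2d\mu$.

**1.3 Definition of the estimate and of the effective dimension.** Let $\mathcal F$ be the class of functions
$$f(x)=\max_{j=1,\dots,K}\ \min_{l=1,\dots,L_j}(a_{j,l}\cdot x+b_{j,l}).\tag{1}$$
We call $\sum_jL_j$ the *size* of (1). The estimate $m_n$ is a minimizer of $\sum_i|f(X_i)-Y_i|^2$ over $\mathcal F$, which is assumed to exist, truncated at a constant multiple of $\log n$. Suppose that $m$ is bounded, that $\mathbf Ee^{c_0Y^2}<\infty$ for some $c_0>0$ and that $K\max_jL_j\le n^2$. Then Theorem 1 of Bagirov, Clausen and Kohler (2009) states
$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot\frac{\log(n)^3\sum_jL_j}{n}+2\inf_{f\in\mathcal F}\int|f-m|^2d\mu.\tag{2}$$

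Let $N(m,\epsilon)$ be the least size of a function (1) with $|f-m|\le\epsilon$ on $\mathcal C$. The lower and upper *effective dimensions* of $m$ are
$$\underline d(m)=2\liminf_{\epsilon\to0}\frac{\log N(m,\epsilon)}{\log(1/\epsilon)},\qquad \overline d(m)=2\limsup_{\epsilon\to0}\frac{\log N(m,\epsilon)}{\log(1/\epsilon)}.$$
With this normalization, the usual approximation on a grid gives $\overline d(m)\le d$ for every $m\in C^2$.

**1.4 Main results.** Let $m$ be a smooth additive function with $\nu$ nonconcave and $d-\nu$ strongly concave components. We show that both effective dimensions equal $(1+o(1))\Gamma(\nu,d)$ as $d\to\infty$, uniformly in $\nu$ and $m$, where
$$\Gamma(\nu,d)=\min_{z>0}\Big(z+\max\{z,\nu\}+\frac dz\Big)=\begin{cases}\sqrt{8d},&\nu\le\sqrt{d/2},\\ 2\nu+d/\nu,&\sqrt{d/2}\le\nu\le\sqrt d,\\ \nu+2\sqrt d,&\nu\ge\sqrt d.\end{cases}$$
The estimate achieves the rate $n^{-4/(4+d^*)}$ up to a logarithmic factor, where $d^*\le\Gamma(\nu,d)+2$.

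**1.5 Discussion of related results.** Approximation by functions (1) has been studied by Bagirov, Clausen and Kohler (2009), Ferlez, Sun and Shoukry (2020) and Balázs (2025). Outside the single index model, the exponents of their size bounds grow linearly with $d$. For a single minimum, the order $\epsilon^{-d/2}$ goes back to Dudley (1974) and Bronshteyn and Ivanov (1975), and it is sharp already for $-\|x\|^2$; see Park and Kim (2026) for recent work on such shape-preserving approximation. We know of no earlier bound with a sublinear exponent for this function in the class (1), and of no earlier lower bound for it whose exponent grows with $d$.

Other estimates can exploit additivity fully (Stone (1985)), and sums of functions (1) were fitted by Bagirov, Clausen and Kohler (2010). The question here concerns the class (1) itself.

The upper bound adapts the classical depth-three circuit for parity, which guesses the values of $\sqrt d$ block sums and verifies each of them. The sharp Boolean lower bound is due to Paturi, Pudlák and Zane (1999). It does not apply to (1), where each linear function may involve all variables. We also use that a quasiconcave sum can have one nonconcave component (cf. Debreu and Koopmans (1982)). A square root appears as well in De, Nadimpalli and Servedio (2023), but for a single polytope and a fixed error in Gaussian measure.

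Most of our work goes into the lower bound. It splits entropy over scales, as is common in fractal geometry (cf. Hochman and Shmerkin (2012)), and it uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

**1.6 Notations.** Linear functions may have a constant term. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $|\cdot|$ for the volume of a set in Euclidean space or the cardinality of an index set. The letter $c$ denotes positive constants which do not depend on $\epsilon$ and may change from line to line.

**1.7 Outline of the paper.** Section 2 states the results, Section 3 applies them to examples, and Section 4 contains the proofs.

## 2 Analysis of the rates of approximation and convergence

We begin with the upper bound. A triple $(k,r,s)$ of nonnegative integers is called *admissible* if
$$k+r\ge\nu\quad\text{and}\quad k(s+1)+r+s\ge d.$$
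Let $d^*=d^*(\nu,d)$ be the minimum of $2k+r+s$ over all admissible triples. The triple $(0,d,0)$ is admissible. So is the triple $k=\lceil z\rceil$, $r=(\nu-k)_+$, $s=\lceil d/k\rceil-1$ for any $z>0$. Hence
$$d^*\le\min\{d,\Gamma(\nu,d)+2\}.$$

**Theorem 1.** *Let $m(x)=\sum_{j=1}^dg_j(x^{(j)})$, where $g_j\in C^2[-1,1]$ for all $j$ and $g_j''<0$ on $[-1,1]$ for $j>\nu$. Let $(k,r,s)$ be admissible. Then there is a constant $c_1$ such that for every $0<\epsilon\le1$ some function (1) with*
$$K\le c_1\epsilon^{-k-r/2}\quad\text{and}\quad\max_jL_j\le c_1\epsilon^{-s/2}$$
*satisfies $|f-m|\le\epsilon$ on $\mathcal C$. In particular, $\overline d(m)\le d^*$.*

Together with (2) this gives a rate of convergence.

**Corollary 1.** *Let the regression function be as in Theorem 1, and let $\mathbf Ee^{c_0Y^2}<\infty$ for some $c_0>0$. Choose an admissible triple with $2k+r+s=d^*$, and set*
$$\epsilon_n=(\log(n)^3/n)^{2/(4+d^*)},\qquad K=\lceil c_1\epsilon_n^{-k-r/2}\rceil,\qquad L_j=\lceil c_1\epsilon_n^{-s/2}\rceil.$$
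*Then for all sufficiently large $n$*
$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot\Big(\frac{\log(n)^3}{n}\Big)^{\frac4{4+d^*}}.$$

The next theorem is the main result. It does not assume additivity, and it puts no restriction on the coefficients in (1).

**Theorem 2.** *Let $m\in C^2(\mathcal C)$. Assume that at some interior point its Hessian has $\nu$ positive and $d-\nu$ negative eigenvalues.*

*a) In every dimension, $\underline d(m)\ge\max\{\nu,\,2\sqrt d-6\}$.*

*b) For every $\gamma>0$ there is a $d_0$, depending only on $\gamma$, such that $\underline d(m)\ge(1-\gamma)\Gamma(\nu,d)$ whenever $d\ge d_0$.*

**Corollary 2.** *Let $m$ be as in Theorem 1, and assume that none of $g_1,\dots,g_\nu$ is concave. Then for $d\ge d_0(\gamma)$*
$$(1-\gamma)\Gamma(\nu,d)\le\underline d(m)\le\overline d(m)\le\Gamma(\nu,d)+2.$$
*The same holds for every quadratic form with $\nu$ positive and $d-\nu$ negative eigenvalues.*

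**Remark 1.** Theorem 2 concerns uniform approximation, and its proof uses $f\le m+\epsilon$ at every point. We do not prove a lower bound in $L_2$, so we do not claim that Corollary 1 gives the exact risk of the estimate. The value of $d_0$ produced by the proof is very large.

**Remark 2.** For strongly convex components, Corollary 1 applies with $\nu=0$ after $Y$ is replaced by $-Y$. This suggests treating the sign of the response as a parameter of the estimate, to be chosen along with $K$ and $L_j$ by splitting the sample.

## 3 Application to examples

The function $\|x\|^2$ has effective dimension exactly $d$, while $-\|x\|^2$ has effective dimension $(1+o(1))\sqrt{8d}$. The gain is present already for $d=5$, where $(1,0,2)$ is admissible and gives $\overline d\le4$. So from dimension five on, the best approximants of this concave function are not concave for small $\epsilon$.

For $d=49$, Theorem 1 gives the following bounds.

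| nonconcave components $\nu$ | $0,\dots,4$ | $7$ | $20$ | $49$ |
|---|---|---|---|---|
| $(k,r,s)$ | $(4,0,9)$ | $(6,1,6)$ | $(4,16,6)$ | $(0,49,0)$ |
| bound on $\overline d(m)$ | $17$ | $19$ | $30$ | $49$ |

The sixth simulated example of Bagirov, Clausen and Kohler (2009) is the bivariate case of $m(x)=4/(1+4\|x\|^2)$. Its Hessian at the origin is negative definite. By Theorem 2 and Remark 3 below, $m$ has effective dimension $(1+o(1))\sqrt{8d}$, and $-m$ has effective dimension $d$.

## 4 Proofs

We use the theorem of Dudley (1974) in the following form. Every nonempty compact convex $S\subseteq[-1,1]^l$ is contained in an intersection of at most $c\epsilon^{-(l-1)/2}$ closed halfspaces, all of whose points lie within distance $\epsilon$ of $S$. Here $c$ depends only on $l$.

**Proof of Theorem 1.** By admissibility we can split $\{1,\dots,d\}$ into blocks $B_*,B_0,B_1,\dots,B_k$ of sizes at most $r,s,s+1,\dots,s+1$, such that $B_0$ contains no index $j\le\nu$ and each of $B_1,\dots,B_k$ contains at most one. Empty blocks are ignored. Let $G_*,G_0,\dots,G_k$ be the corresponding partial sums of $m$. If $b\ge1$ and $B_b$ contains an index $j\le\nu$, add $Mx^{(j)}$ to $G_b$ and subtract it from $G_0$.

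For large $M$, the superlevel sets of $G_1,\dots,G_k$ are convex. This needs proof only for a block of the form $G(u,v)=g(u)+Mu+\psi(v)$ with $u\in\mathbb R$, where the Hessian of $\psi$ is uniformly negative definite. If the derivative of $G$ in a direction $(u',v')\ne0$ vanishes, then
$$|u'|\le\|v'\|\,\frac{\sup\|\nabla\psi\|}{M-\sup|g'|}.$$
For large $M$, the second derivative in this direction is therefore negative. Hence on every segment $G$ attains its minimum at an endpoint, which proves the claim.

We make three approximations.

- Let $\tilde G_0$ be the minimum of the tangent planes of the concave function $G_0$ on a grid of width $\sqrt\epsilon$ in the variables $B_0$. It uses at most $c\epsilon^{-s/2}$ linear functions, and $|\tilde G_0-G_0|\le c\epsilon$.
- Cover the range of the variables $B_*$ by at most $c\epsilon^{-r/2}$ closed subcubes $Q$ of side at most $\sqrt\epsilon$. On each of them choose a linear $\ell_Q$ with $|\ell_Q-G_*|\le c\epsilon$.
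- For $b\ge1$ and $t_b\in\epsilon\mathbb Z\cap(\min G_b-\epsilon,\max G_b]$, let $P_{b,t_b}$ be Dudley's polytope for $\{G_b\ge t_b\}$ in the variables $B_b$.

Fix $t=(t_1,\dots,t_k)$ and $Q$. The conditions $x_{B_*}\in Q$ and $x_{B_b}\in P_{b,t_b}$ $(b=1,\dots,k)$ together can be written as $\phi(x)\ge0$, where $\phi$ is a minimum of at most $c\epsilon^{-s/2}$ linear functions. Set
$$F=\tilde G_0+\ell_Q+t_1+\dots+t_k.$$
Since the $G_b$ are Lipschitz, $F\le m+c_2\epsilon$ on $\mathcal C\cap\{\phi\ge0\}$ for some constant $c_2>0$. So $\phi$ is negative on the compact set $\mathcal C\cap\{F\ge m+2c_2\epsilon\}$. For a sufficiently large $M'$ it follows that
$$f_{t,Q}=\min\Big\{F,\ \sup_{\mathcal C}m+M'\phi\Big\}\le m+2c_2\epsilon\quad\text{on }\mathcal C.$$

Conversely, given $x\in\mathcal C$, choose $t_b=\epsilon\lfloor G_b(x)/\epsilon\rfloor$ and $Q\ni x_{B_*}$. Then $\phi(x)\ge0$ and $f_{t,Q}(x)\ge m(x)-c\epsilon$. Thus $\max_{t,Q}f_{t,Q}$ has error at most $c\epsilon$. There are at most $c\epsilon^{-k-r/2}$ pairs $(t,Q)$, and rescaling $\epsilon$ finishes the proof. □

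**Remark 3.** If $B_*$ contains all variables, additivity is not used, and we obtain $\overline d(m)\le d$ for every $m\in C^2$. If $\nu=0$ and $k(s+1)\ge d$, we may take $B_*=B_0=\emptyset$. Replacing $F$ by $\varphi(t_1+\dots+t_k)$ then gives $\overline d(\varphi\circ m)\le\sqrt{8d}+2$ for every nondecreasing Lipschitz function $\varphi$.

**Proof of Corollary 1.** Linear functions and minima may be repeated, so $\mathcal F$ contains the approximant of Theorem 1 for $\epsilon=\epsilon_n$. For large $n$ we have $K\max_jL_j\le n^2$. Then (2) gives the bound $c\log(n)^3\epsilon_n^{-d^*/2}/n+2\epsilon_n^2\le c\epsilon_n^2$. □

We now prepare the proof of Theorem 2. We single out one minimum, which consists of about $\epsilon^{-\lambda}$ linear functions and is accurate on a set of volume about $\epsilon^\kappa$. If it has corners in $k$ directions, this set is thin, and $2\kappa$ is at least about $k+\max\{k,\nu\}$. On the other hand, about $k$ of its slopes then determine a point of the set, so that $2\lambda$ is at least about $d/k$. The number $k$ may vary with the scale, and both bounds have to be proved scale by scale.

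*Reduction to one minimum.* After an affine change of variables, there is a closed ball $\Omega$ in the domain on which
$$\|\nabla^2m-\operatorname{diag}(\mathrm{Id}_\nu,-\mathrm{Id}_{d-\nu})\|\le1/2.$$
Write $x=(u,v)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$, and let $\Omega'$ be the concentric ball of half the radius.

Let $\epsilon\to0$ along a sequence which realizes $\underline d(m)$, and let $f=\max_jf_j$ be an approximant of size $N=N(m,\epsilon)$ with minima $f_j$. All $f_j$ satisfy $f_j\le m+\epsilon$, and the sets $\{x\in\Omega':f_j(x)\ge m(x)-\epsilon\}$ cover $\Omega'$. So for some $j$ this set, which we call $A$, has volume at least $|\Omega'|L/N$, where $L=L_j$. Along a subsequence,
$$|A|=\epsilon^{\kappa+o(1)},\qquad L=\epsilon^{-\lambda+o(1)},\qquad\kappa,\lambda\ge0,\qquad2(\kappa+\lambda)\le\underline d(m).\tag{3}$$
From now on $o(1)$ refers to $\epsilon\to0$ with $d$ and all other parameters fixed, and $\epsilon$ is assumed to be small. We may split $A$ into a bounded number of measurable parts and keep the largest without affecting (3).

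For $x,x'\in A$, concavity of $f_j$ gives $m(\frac{x+x'}2)\ge\frac12(m(x)+m(x'))-2\epsilon$. By Taylor's formula,
$$\|u-u'\|^2\le3\|v-v'\|^2+32\epsilon.\tag{4}$$

*The simplex of a point.* The function $q(x)=\|u\|^2-m(x)$ has Hessian between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$ on $\Omega$. In particular, $\nabla q$ is injective there, with Jacobian at least $2^{-d}$. Let $h_0(u)$ be a maximum of finitely many linear functions with $\|u\|^2\le h_0(u)\le\|u\|^2+\epsilon$ on $\Omega$. Write $h_0-f_j+\epsilon$ as a maximum of linear functions with distinct slopes, and raise their constant terms by generic amounts in $(0,\epsilon)$. The resulting convex function $h$ has the following properties.

- $h\ge q$ on $\Omega$, and $h\le q+4\epsilon$ on $A$.
- The $v$-parts of its slopes take at most $L$ values.
- The slopes which are active at any one point are affinely independent. Indeed, a tie between affinely dependent slopes forces one of finitely many nontrivial linear relations between the constant terms.

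For $x\in A$ set $\psi_x(y)=h(y)-q(x)-\nabla q(x)\cdot(y-x)$. Then
$$\psi_x(y)\ge\|y-x\|^2/4\quad(y\in\Omega),\qquad\psi_x(x')\le\|x'-x\|^2+4\epsilon\quad(x'\in A).\tag{5}$$
Hence the convex function $\psi_x$ has a nonnegative global minimum at an interior point $y_x$ of $\Omega$, and $\nabla q(x)\in\partial h(y_x)$.

The subdifferentials of $h$ form a finite family of simplices. Their interiors are disjoint, because $\xi\in\operatorname{int}\partial h(y)$ makes $y$ the unique minimizer of $z\mapsto h(z)-\xi\cdot z$. After removing a null set from $A$, each $\nabla q(x)$ lies in the interior of exactly one $d$-dimensional simplex of this family. Fix an order of the vertices of each simplex and write
$$\nabla q(x)=\sum_{i=0}^dw_i\xi_i,\qquad w_i>0,\qquad\sum_{i=0}^dw_i=1,$$
where $\xi_i=\xi_i(x)$ are the vertices and $w=w(x)$. Set $D=d+1$. Let $\mathbf a(x)$ and $\mathbf p(x)$ be the $d\times D$ matrices with columns
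$$a_i=w_i(\xi_i-\nabla q(x)),\qquad p_i=w_i\xi_i,$$
so that
$$\mathbf pz=\mathbf az+(w\cdot z)\nabla q(x)\qquad(z\in\mathbb R^D).\tag{6}$$

**Lemma 1.** *For $x,x'\in A$ we have $\|\mathbf a(x)^T(x'-x)\|\le c(\|x'-x\|^2+\epsilon)$. Moreover, $\|\mathbf p(x)\|\le c/|A|$.*

**Proof.** Let $y=y_x$. The functions $\phi_i(z)=h(z)-h(y)-\xi_i\cdot(z-y)$ are nonnegative, and $\phi=\sum_iw_i\phi_i$ equals $\psi_x-\psi_x(y)\le\psi_x$. We have
$$a_i\cdot(z-y)=w_i\phi(z)-w_i\phi_i(z),$$
and both $w_i\phi(z)$ and $w_i\phi_i(z)$ lie in $[0,\psi_x(z)]$. Taking $z=x'$ and $z=x$ and using (5) gives the first assertion. It shows that the bounded set $A$ lies in a slab of width $c/\|\mathbf a(x)\|$. Thus $\|\mathbf a(x)\|\le c/|A|$, and (6) gives the second assertion. □

Fix an integer $T\ge3$ and put $\Delta=1/(2T)$. The index $t$ will always run through $1,\dots,T-2$. Let $k_t$ be the number of singular values of $\mathbf a(x)$ which exceed $\epsilon^{t\Delta}$. By splitting $A$ and passing to a subsequence, we may assume that $k_t$ depends neither on $x$ nor on $\epsilon$.

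**Lemma 2.** $\quad\kappa\ge\Delta\sum_t\big(k_t+\max\{k_t,\nu\}\big)$.

**Proof.** All balls in this proof are centered in $A$. By Lemma 1, the part of $A$ in a ball of radius $\epsilon^{(t+1)\Delta}$ has width at most $c\epsilon^{(t+2)\Delta}$ in $k_t$ orthogonal directions. So it is covered by $c\epsilon^{-\Delta(d-k_t)}$ balls of radius $\epsilon^{(t+2)\Delta}$. By (4) it is also covered by $c\epsilon^{-\Delta(d-\nu)}$ such balls. Starting with $c\epsilon^{-2\Delta d}$ balls of radius $\epsilon^{2\Delta}$ and iterating, we cover $A$ by
$$c\,\epsilon^{-d/2+\Delta\sum_t\max\{k_t,\nu\}}$$
balls of radius $\sqrt\epsilon$.

Let $\sigma_1,\dots,\sigma_d$ be the singular values of $\mathbf a$ at the center of such a ball. By Lemma 1, the part of $A$ in the ball has volume at most
$$c\prod_{l=1}^d\min\{\sqrt\epsilon,\epsilon/\sigma_l\}\le c\,\epsilon^{d/2+\Delta\sum_tk_t},$$
since $\sigma_l>\epsilon^{t\Delta}$ implies $\sqrt\epsilon/\sigma_l<\epsilon^{(T-t)\Delta}$. Multiplying the two bounds proves the lemma. □

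Let $V_t(x)\subseteq\mathbb R^D$ be spanned by $w(x)$ and the right singular vectors of $\mathbf a(x)$ whose singular values exceed $\epsilon^{t\Delta}$. Then $\dim V_t\le k_t+1$, and by (6)
$$\|\mathbf pz\|\le\epsilon^{t\Delta}\|z\|\qquad(z\perp V_t).\tag{7}$$
For fixed $t$, let $e_0(x),\dots,e_d(x)$ be the orthogonal projections of the standard unit vectors onto $V_t(x)$.

**Proof of Theorem 2 a).** Lemma 2 with $T\to\infty$ gives $2\kappa\ge\nu$.

Among the $e_i$ choose a basis $(e_i)_{i\in S}$ of $V_t$ of maximal volume. By Cramer's rule, $\sum_{i=0}^de_i=\sum_{i\in S}\alpha_ie_i$ with $|\alpha_i|\le D$. Extend $\alpha$ by zeros. Then $(1,\dots,1)-\alpha\perp V_t$, so $w\cdot\alpha=1$, and (7) gives
$$\Big\|\nabla q(x)-\sum_{i\in S}\alpha_iw_i\xi_i\Big\|\le c\epsilon^{t\Delta}.$$
Therefore the bounded set $\nabla q(A)$ lies within distance $c\epsilon^{t\Delta}$ of a union of at most $L^{k_t+1}$ affine subspaces of dimension at most $\nu+k_t$. Comparing volumes yields $\kappa\ge(d-\nu-k_t)t\Delta-(k_t+1)\lambda$, and hence
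$$dt\Delta\le\kappa+(k_t+1)\lambda+(k_t+\nu)/2.$$
Sum over $t$, divide by $T$, apply Lemma 2 and let $T\to\infty$. This gives
$$d/4\le2\kappa+(\kappa+1)\lambda\le(\kappa+1)(\lambda+2)\le(\kappa+\lambda+3)^2/4,$$
and the assertion follows from (3). □

For the sharp constant we have to add up the information carried by the slopes at different scales. Let $Z$ be uniformly distributed on $A$. Functions of $x$ are regarded as random variables by evaluating them at $Z$. Let $[y]_\rho$ be the dyadic cube with side in $(\epsilon^\rho/2,\epsilon^\rho]$ which contains $y$, and write $Z_\rho=[Z]_\rho$.

Entropy $\mathbf H$ and mutual information $\mathbf I$ are taken to base $1/\epsilon$, so a variable with boundedly many values has entropy $o(1)$. This gives two rules, which also hold under any conditioning:

- $\mathbf H([\epsilon^\delta W]_{\rho+\delta})=\mathbf H([W]_\rho)+o(1)$.
- If $W$ lies within $c\epsilon^\rho$ of a sum of boundedly many $W_j$, then $\mathbf H([W]_\rho)\le\sum_j\mathbf H([W_j]_\rho)+o(1)$.

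**Lemma 3.** *Let $0\le\rho\le\rho+\delta\le1/2$.*

*a) If $z:A\to\mathbb R^D$ is measurable and $\|z\|\le c$, then $\mathbf H([\mathbf pz]_\rho\,|\,Z_\rho)\le\kappa+\frac12+o(1)$.*

*b) For $U\subseteq\{0,\dots,d\}$ and $p_U=\sum_{i\in U}p_i$,*
$$\mathbf H([p_U]_{\rho+\delta}\,|\,Z_\rho)\ge|U|\delta-2\kappa-1-o(1).$$

**Proof.** a) Put $\tau=\epsilon^\rho$, and let $Q$ be a value of $Z_\rho$ with $|A\cap Q|>0$. Choose a simplex of nearly maximal volume with vertices $x_0,\dots,x_d\in A\cap Q$. A bounded dilate of it contains $A\cap Q$. So the matrix $\mathbf M$ with rows $x_l-x_0$ satisfies $|\det\mathbf M|\ge|A\cap Q|/c$ and $\|\mathbf M\|\le c\tau$.

By Lemma 1, all cubes $[\mathbf a(x)z(x)]_\rho$ with $x\in A\cap Q$ lie in $\{y:\|\mathbf My\|\le c\tau^2\}$. Their number is thus at most $c\tau^d/|A\cap Q|$. Jensen's inequality yields
$$\mathbf H([\mathbf az]_\rho\,|\,Z_\rho)\le\log_{1/\epsilon}\sum_Q\frac{c\tau^d}{|A|}\le\kappa+o(1).$$
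Given $Z_\rho$, the second term in (6) lies within $c\tau$ of a fixed bounded segment. It contributes at most $\rho+o(1)$.

b) Put $\eta=\epsilon^\delta$ and $w_U=\sum_{i\in U}w_i$. Define $\Phi:A\times[1,2]\to\mathbb R^D$ by
$$\Phi(x,s)=s\Big(\sum_{i\in U}w_i(\xi_i,1)+\eta\sum_{i\notin U}w_i(\xi_i,1)\Big)=s\big((1-\eta)(p_U,w_U)+\eta(\nabla q(x),1)\big).$$
This is a composition of two maps. The first is $(x,s)\mapsto s(\nabla q(x),1)$, which is injective with Jacobian at least $2^{-d}$. The second maps the open cone over each simplex linearly onto itself, with determinant $\eta^{D-|U|}$. It is injective because these cones are disjoint. Hence
$$|\Phi(E\times[1,2])|\ge2^{-d}\eta^{D-|U|}|E|$$
for every measurable $E\subseteq A$.

Now let $E$ be a set on which $Z_\rho$, $[p_U]_{\rho+\delta}$ and $[w_U]_{\rho+\delta}$ are constant. By the second formula for $\Phi$ and Lemma 1, $\Phi(E\times[1,2])$ lies within $c\epsilon^{\rho+\delta}$ of a segment of length at most $c/|A|$. Its volume is at most $c\epsilon^{(\rho+\delta)d}/|A|$, and so
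$$\mathbf P\{Z\in E\}\le c\,\epsilon^{\rho d+(|U|-1)\delta}/|A|^2.$$
The joint entropy of the three variables is therefore at least $\rho d+(|U|-1)\delta-2\kappa-o(1)$. Subtracting $\mathbf H(Z_\rho)\le\rho d+o(1)$ and $\mathbf H([w_U]_{\rho+\delta})\le\frac12+o(1)$ gives the assertion. □

The last lemma is a stable version of the greedy choice of a basis. Let $R\ge3$ be an integer, and set
$$\zeta=1/R,\qquad\delta_j=\Delta\zeta^{2(R^3-j)},\qquad\beta_j=\zeta(2R)^{-j}\quad(j=0,\dots,R^3),\qquad\beta=\beta_{R^3}.$$

**Definition 1.** *Let $e_0,\dots,e_d$ be vectors in a Euclidean space $V$. An index set $S$ generates an index set $U$ at level $\theta$ if*
$$\theta^\zeta\sum_{i\in U}e_i=\sum_{i\in S}\alpha_ie_i+\theta z$$
*for some $\alpha\in\mathbb R^S$ and $z\in V$ with $\|\alpha\|^2+\|z\|^2\le D^2$.*

**Lemma 4.** *Let $\dim V\le k$, where $1\le k\le D$, let $\|e_i\|\le1$, and let $U_1\subseteq\dots\subseteq U_R\subseteq\{0,\dots,d\}$. For each finite sequence of indices, let at most $\beta D$ indices be forbidden as its successor. If $\epsilon$ is small in terms of $d$, $R$ and $\Delta$, then there are a $j\ge1$ and a sequence of at most $k$ distinct indices, none of them a forbidden successor, with the following property.*

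*For each $b=1,\dots,R$ there are an initial segment $S_b\subseteq U_b$ of the sequence, a set $S_b'$ disjoint from it with $|S_b'|\le3\zeta k$, and a set $U_b'\subseteq U_b$ with $|U_b\setminus U_b'|\le\zeta D$, such that $S_b\cup S_b'$ generates $U_b'$ at level $\epsilon^{\delta_j}$.*

**Proof.** Let $r_b(j)$ be the least dimension of a subspace which is within distance $\epsilon^{\delta_j}$ of $e_i$ for all but at most $\beta_jD$ indices $i\in U_b$. It is nondecreasing in $b$ and in $j$, and $0\le\sum_br_b(j)\le Rk$. So for some $j\ge1$,
$$r_b(j)\le r_b(j-1)+\zeta^2k\quad\text{for all }b.$$
Put $\theta=\epsilon^{\delta_j}$, so that $\epsilon^{\delta_{j-1}}=\theta^{\zeta^2}$. Choose subspaces $F_b$ which realize $r_b(j)$. The union $E$ of their exceptional index sets has at most $R\beta_jD=\beta_{j-1}D/2$ elements. Set $U_b'=U_b\setminus E$.

We build the sequence in stages $b=1,\dots,R$. While its length is less than $r_b(j-1)$, more than $\beta_{j-1}D$ indices $i\in U_b$ have $e_i$ at distance greater than $\theta^{\zeta^2}$ from the span of the vectors already chosen. One of them is neither forbidden nor in $E$, and we append it. Stage $b$ ends with a segment $S_b\subseteq U_b'$ of length $r_b(j-1)$, whose Gram determinant is at least $\theta^{2\zeta^2k}$.

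Consider the increasing set function
$$\Psi(S)=\det\Big(\mathrm{Id}+\theta^{-2}\sum_{i\in S}e_ie_i^T\Big).$$
The bound on the Gram determinant gives $\Psi(S_b)\ge\theta^{-2|S_b|+2\zeta^2k}$. For $S=U_b'$, the quadratic form of this matrix is at most $1+D$ on unit vectors of $F_b^\perp$, and at most $(1+D)\theta^{-2}$ on all unit vectors. Hence
$$\Psi(U_b')\le c\,\theta^{-2r_b(j)}\le c\,\theta^{-4\zeta^2k}\,\Psi(S_b).$$

Starting from $S_b$, add indices of $U_b'$ one at a time, as long as one can be found which multiplies $\Psi$ by more than $\theta^{-2\zeta}$. At most $2\zeta k+o(1)\le3\zeta k$ indices are added, and they form $S_b'$. For $S=S_b\cup S_b'$ and $i\in U_b'\setminus S$, the determinant formula for a rank-one update gives
$$e_i^T\Big(\theta^2\mathrm{Id}+\sum_{l\in S}e_le_l^T\Big)^{-1}e_i\le\theta^{-2\zeta}.$$
The left-hand side is the minimum of $\|\alpha\|^2+\|z\|^2$ over all representations $e_i=\sum_{l\in S}\alpha_le_l+\theta z$. So $\theta^\zeta e_i$ has such a representation of norm at most one. This is trivially true for $i\in S$ as well. Summing over $i\in U_b'$ proves the lemma. □

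**Proof of Theorem 2 b).** Let $0<\gamma<1/5$ and $\Gamma=\Gamma(\nu,d)$. It suffices to prove $\underline d(m)\ge(1-5\gamma)\Gamma$ for large $d$.

*Step 1: Choice of the parameters.* If $\nu\ge2\sqrt d/\gamma$, then $\Gamma\le(1+\gamma)\nu$ and part a) suffices. Otherwise $\Gamma\le3\sqrt d/\gamma$, and by (3) we may assume $2(\kappa+\lambda)\le\Gamma$. Set
$$T=\lceil2/\gamma\rceil,\qquad M=3T/\gamma,\qquad\Lambda=M\sqrt d.$$
Lemma 2 gives $k_t\le T\kappa$. Hence $\nu$, $\kappa+1$, $\lambda+1$ and all $k_t+1$ are at most $\Lambda$.

Choose $R$ so large that $9\zeta M^2\le\gamma\Delta$, and set $\ell=\lceil R/\delta_0\rceil$. The numbers $T,M,R,\delta_j,\beta$ and $\ell$ depend only on $\gamma$.

There are boundedly many statements of the form "$S$ generates $U$ at level $\epsilon^{\delta_j}$ in $V_t(x)$". By splitting $A$ once more, we may assume that each of them holds either for all $x\in A$ or for none. Let $Z$ be uniform on this final set $A$. Let $J_i$ be the $v$-part of $\xi_i(Z)$, and write $J_B=(J_i)_{i\in B}$. Then
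$$\mathbf H(J_i)\le\lambda+o(1)\le\Lambda.$$

*Step 2: Removal of correlations.* There is an index set $P$ with $|P|\le\ell T/(\beta\zeta)$ such that, for every $t$ and every $B$ with $|B|\le\ell$, at most $\beta D$ indices $i$ satisfy
$$\mathbf I(J_i;J_B\,|\,Z_{t\Delta},J_P)>\zeta\Lambda.\tag{8}$$
To see this, start with $P=\emptyset$, and replace $P$ by $P\cup B$ whenever some pair $(t,B)$ violates the condition. Each replacement lowers $\sum_t\sum_i\mathbf H(J_i|Z_{t\Delta},J_P)$ by more than $\beta D\zeta\Lambda$, and this sum lies in $[0,TD\Lambda]$.

Set
$$s_{i,t}=\mathbf I(J_i;Z_{t\Delta}\,|\,Z_{(t-1)\Delta},J_P).$$
The dyadic partitions are nested, so the chain rule gives
$$\sum_ts_{i,t}\le\mathbf H(J_i)\le\lambda+o(1)\qquad(i=0,\dots,d).\tag{9}$$
In Steps 3 to 5 we fix $t$, write $s_i=s_{i,t}$, and bound the average of the $s_i$ from below.

*Step 3: Choice of generators.* Let $U_b=\{i:s_i\le b\zeta\Lambda\}$, so that $U_R=\{0,\dots,d\}$. Cut every sequence of indices into consecutive batches of length $\ell$. Forbid $i$ as a successor if (8) holds with $B$ equal to the current incomplete batch. Apply Lemma 4 to $V_t(x)$, with $k=k_t+1$, at one point $x\in A$. By Step 1, the resulting generating relations hold on all of $A$.

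Every batch $B$ of the chosen sequence, and every initial part of a batch, satisfies
$$\begin{aligned}\mathbf I(J_B;Z_{t\Delta}|Z_{(t-1)\Delta},J_P)&=\mathbf H(J_B|Z_{(t-1)\Delta},J_P)-\mathbf H(J_B|Z_{t\Delta},J_P)\\&\le\sum_{i\in B}(s_i+\zeta\Lambda).\end{aligned}\tag{10}$$
Here we used subadditivity for the first entropy. For the second we used the chain rule and the absence of forbidden successors.

*Step 4: Information carried by the generators.* We show that, if $d$ is large in terms of $\gamma$,
$$\Delta|U_b|\le\sum_{i\in S_b}s_i+9\zeta\Lambda^2\qquad(b=1,\dots,R).\tag{11}$$

Write $U=U_b'$, $\delta=\delta_j$ and $\theta=\epsilon^\delta$. Let $\mathcal B$ consist of the batches of $S_b$ and the set $S_b'$. Then $|\mathcal B|\le\Lambda/\ell+2$, and each $B\in\mathcal B$ has at most $\Lambda$ elements. In Definition 1 take the representation $(\alpha,z)$ of minimal norm, which is measurable in $x$. Let $\alpha_B\in\mathbb R^D$ agree with $\alpha$ on $B$ and vanish elsewhere. The vector $\theta^\zeta1_U-\sum_B\alpha_B-\theta z$ is bounded and orthogonal to $V_t$. By (7),
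$$\Big\|\theta^\zeta p_U-\sum_{B\in\mathcal B}\mathbf p\alpha_B-\theta\,\mathbf pz\Big\|\le c\epsilon^{t\Delta}.\tag{12}$$

Let $(t-1)\Delta\le\rho\le t\Delta-\delta$, and abbreviate $\mathbf H^*(W)=\mathbf H([W]_{\rho+\delta}|Z_\rho,J_P)$. Conditioning on $J_P$ lowers an entropy by at most $|P|\Lambda$. So Lemma 3 and the scaling rule give
$$\mathbf H^*(\theta^\zeta p_U)\ge(1-\zeta)\delta|U|-(2+|P|)\Lambda,\qquad\mathbf H^*(\theta\,\mathbf pz)\le\Lambda.\tag{13}$$

For $W=\mathbf p\alpha_B$ we have
$$\begin{aligned}\mathbf H^*(W)&\le\mathbf I([W]_{\rho+\delta};Z_{\rho+\delta}|Z_\rho,J_P)+\mathbf H([W]_{\rho+\delta}|Z_{\rho+\delta})\\&\le\mathbf I(J_B;Z_{\rho+\delta}|Z_\rho,J_P)+\mathbf H([W]_{\rho+\delta}|J_B,Z_\rho)+\Lambda,\end{aligned}$$
where the last term comes from Lemma 3 a). The vector $W$ lies in $\mathbb R^\nu\times\operatorname{span}\{J_i:i\in B\}$. This subspace is determined by $J_B$ and has dimension at most $\nu+|B|$. Using Lemma 3 a) again, we get
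$$\mathbf H([W]_{\rho+\delta}|J_B,Z_\rho)\le\mathbf H([W]_\rho|Z_\rho)+(\nu+|B|)\delta+o(1)\le2\Lambda.$$
Combining these bounds with (12), (13) and the rule for sums yields
$$(1-\zeta)\delta|U|\le\sum_{B\in\mathcal B}\mathbf I(J_B;Z_{\rho+\delta}|Z_\rho,J_P)+\frac{3\Lambda^2}{\ell}+(9+|P|)\Lambda+o(1).$$

The number $\Delta/\delta$ is an integer not exceeding $1/\delta_0$. Sum over $\rho=(t-1)\Delta,\ (t-1)\Delta+\delta,\dots,t\Delta-\delta$. The mutual informations telescope. For the batches we then use (10), and for $S_b'$ we use $\mathbf H(J_{S_b'})\le3\zeta\Lambda^2$. This gives
$$(1-\zeta)\Delta|U|\le\sum_{i\in S_b}s_i+4\zeta\Lambda^2+\frac{3\Lambda^2}{\ell\delta_0}+\frac{(9+|P|)\Lambda}{\delta_0}+o(1).$$
By the choice of $\ell$, the third term on the right is at most $3\zeta\Lambda^2$. Since $|P|$ and $1/\delta_0$ are bounded in terms of $\gamma$, the last two terms together are at most $\zeta\Lambda^2$ for large $d$. Finally,
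$$\Delta|U_b|\le(1-\zeta)\Delta|U|+2\zeta\Delta D\le(1-\zeta)\Delta|U|+\zeta\Lambda^2.$$
This proves (11).

*Step 5: From the generators to the average slope.* Let $\bar s_i=\zeta\Lambda\min\{b:i\in U_b\}$, so that $s_i\le\bar s_i\le s_i+\zeta\Lambda$. Set
$$\Sigma=\Delta D-9\zeta\Lambda^2\ge(1-\gamma)\Delta D.$$
Let $S$ be the set of all indices in the chosen sequence. Since $S_b\subseteq S\cap U_b$, inequality (11) implies
$$\Delta\,|\{i:\bar s_i>y\}|\ge\Big(\Sigma-\sum_{i\in S,\ \bar s_i\le y}\bar s_i\Big)_+\qquad(y\ge0).\tag{14}$$
For large $y$ this shows $\sum_{i\in S}\bar s_i\ge\Sigma$.

Go through $S$ in order of increasing $\bar s_i$, and choose each $\tilde s_i\in[0,\bar s_i]$ as large as possible without letting the total exceed $\Sigma$. Then $\sum_{i\in S}\tilde s_i=\Sigma$, and the right-hand side of (14) equals $\sum_{i\in S,\ \bar s_i>y}\tilde s_i$. Integration over $y$ and the Cauchy-Schwarz inequality give
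$$\Delta\sum_{i=0}^d\bar s_i\ge\sum_{i\in S}\tilde s_i\bar s_i\ge\sum_{i\in S}\tilde s_i^{\,2}\ge\frac{\Sigma^2}{k_t+1}.$$
Consequently
$$\frac1D\sum_{i=0}^ds_{i,t}\ge(1-\gamma)^2\frac{\Delta d}{k_t+1}-\zeta\Lambda.\tag{15}$$

*Step 6: Summation over the scales.* Sum (15) over $t$, apply (9) and let $\epsilon\to0$. Since $T\zeta\Lambda\le\gamma\sqrt d$, we obtain
$$\lambda\ge(1-\gamma)^2\Delta\sum_t\frac d{k_t+1}-\gamma\sqrt d.$$
Add the bound of Lemma 2 and use the definition of $\Gamma$ with $z=k_t+1$:
$$\begin{aligned}2(\kappa+\lambda)&\ge\frac1T\sum_{t=1}^{T-2}\Big(k_t+\max\{k_t,\nu\}+(1-\gamma)^2\frac d{k_t+1}\Big)-2\gamma\sqrt d\\&\ge(1-\gamma)^3\,\Gamma-2-2\gamma\sqrt d.\end{aligned}$$
Because $\Gamma\ge\sqrt{8d}$, this is at least $(1-5\gamma)\Gamma$ for large $d$. By (3) the proof is complete. □

**Proof of Corollary 2.** For $j\le\nu$ there is an interior point at which $g_j''>0$. Hence Theorem 2 applies, and Theorem 1 gives the upper bound. A quadratic form becomes additive after an invertible linear change of variables, which can be scaled to map $\mathcal C$ into itself. Such a change preserves the size of (1), so Theorem 1 again gives the upper bound, and Theorem 2 applies directly. □
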